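# THE SHARP EXPONENT OF PROCESS CONSISTENCY FOR ADABOOST

Claude

*Autonomous unpublished manuscript*

AdaBoost is known to pass through a nearly optimal prediction at some time during its process. We determine how close to optimal this prediction is in the worst case. Suppose that the base class has VC dimension at most $V$ and that combinations of $\ell_1$ norm $b$ approximate the minimal exponential risk to order $b^{-\beta}$. Then the best excess prediction error of the unmodified algorithm has worst-case order $(V/n)^{r+o(1)}$, where $r=\min\{\beta/(4+4\beta),\,1/8\}$. Truncating the process therefore attains the minimax exponent exactly when $\beta\le1$. Beyond this point the exponent stays at $1/8$, even if an oracle selects the stopping time.

## 1. Introduction

Jiang (2004) proved that the AdaBoost algorithm of Freund and Schapire (1997) is *process consistent*: under regularity conditions, there are times $t_n$ at which its prediction error tends to the Bayes error. The proof gives neither the times nor a rate. Bartlett and Traskin (2007) removed the conditions of continuity and compactness and showed that $t_n=n^{1-\varepsilon}$ works. Mukherjee, Rudin and Schapire (2013) bounded the optimization error polynomially, which leads to finite-sample bounds [Schapire and Freund (2012), Chapter 12]. Related procedures are treated by Zhang and Yu (2005), Bickel, Ritov and Zakai (2006) and Telgarsky (2013). Under a weak learning assumption, which excludes label noise, Høgsgaard (2026) gives a tight bound.

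For boosting with an explicit $\ell_1$ constraint or penalty, rates are well understood [Lugosi and Vayatis (2004) and Blanchard, Lugosi and Vayatis (2003)]. What is the rate at the lowest point of the unmodified process? Is stopping as good as constraining? To our knowledge the literature contains no matching upper and lower bounds for these questions. We obtain bounds whose exponents match, and find that the answer to the second question changes at an exact threshold.

The closest results concern matching pursuit in a Hilbert space, without sampling. DeVore and Temlyakov (1996) proved the error bound $t^{-1/6}$ by comparing the decrease of the error with the growth of the coefficients. Mukherjee, Rudin and Schapire (2013) use a similar comparison for AdaBoost. Livshits (2004) found that matching pursuit is optimal on certain classes of low regularity. Our upper bound carries these ideas over to the sample exponential risk, and $1/8$ is the statistical counterpart of $1/6$.

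In a Hilbert space, however, $1/6$ is not sharp: the true exponent is about $0.182$ [Sil'nichenko (2004) and Klusowski and Siegel (2023)]. For AdaBoost no such improvement is possible, because its exponential weights allow a very rare set of examples to hide the useful hypotheses from the weak learner. The plan of building a base class along a prescribed path of residuals is that of Livshitz and Temlyakov (2003) and Klusowski and Siegel (2023).

## 2. Notation and main results

Let $(X_i,Z_i)_1^n$ and $(X,Z)$ be i.i.d. with law $P$ on $\mathcal X\times\{\pm1\}$, and let $P_n$ be the empirical measure. Put $p=P(Z=1\mid X)$, $q=1-p$ and $F_B=\frac12\log(p/q)\in[-\infty,\infty]$. Define
$$L(F)=P\{Z\ne\operatorname{sgn}F(X)\},\qquad R(F)=Pe^{-ZF},\qquad R_n(F)=P_ne^{-ZF}.$$
The infima of $L$ and $R$ over all measurable $F$ are the Bayes error $L^*$ and $R^*=2E\sqrt{pq}$.

Let $H$ be a class of $\pm1$-valued functions, subject to the usual measurability conventions. The *edge* of $h$ at $F$ is $P_n[Zhe^{-ZF}]/R_n(F)$. AdaBoost proceeds as follows.

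1. Set $F_n^0=0$.
2. For $t=1,2,\dots$, choose $h_t\in H$ with the largest absolute edge at $F_n^{t-1}$, breaking ties in any way. Let $\tanh\alpha_t$ equal its edge, and set $F_n^t=F_n^{t-1}+\alpha_th_t$.

If some $\pm h$ classifies the whole sample correctly, the first edge is $\pm1$, and that classifier is returned at all $t\ge1$. The population version replaces $P_n$ by $P$.

Let $\mathcal F_b$ consist of the finite sums $\sum a_jh_j$ with $h_j\in H$ and $\sum|a_j|\le b$. The *approximation error* is
$$A(b)=\inf_{F\in\mathcal F_b}R(F)-R^*.$$
We use two conditions.

**(I)** (Capacity). The VC dimension of $H$ is at most $V$, where $V\ge1$.

**(II)** (Approximation). $A(b)\le K_0b^{-\beta}$ for all $b\ge1$.

**THEOREM** (Sharp exponent of process consistency). *Let $\beta>0$ and*
$$r(\beta)=\min\Big\{\frac{\beta}{4+4\beta},\ \frac18\Big\}.$$

(i) *Let $0<r<r(\beta)$; if $\beta<1$, then $r=r(\beta)$ is also allowed. Under* (I) *and* (II), *for every $n$ there is a nonrandom time $t_n$ such that*
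$$EL(F_n^{t_n})-L^*\le C(V/n)^r,$$
*where $C$ depends only on $\beta$, $r$ and $K_0$.*

(ii) *Let $r>r(\beta)$. For every sufficiently small $\tau>0$ and all $n\ge n(\tau)$, there are $H$ and $P$ satisfying* (I) *with $V=\tau n$ and* (II) *with $K_0=1$, such that*
$$\inf_tEL(F_n^t)-L^*\ge(V/n)^r.$$
*If $\beta\ge1$, they can be chosen so that, in addition, $\inf_tL(F_n^t)-L^*\ge(V/n)^r$ with probability at least $1/2$.*

**REMARKS.**

1. Part (i) needs no density for $X$, no compactness of $H$, and no continuity or boundedness of $F_B$. It follows from an oracle inequality, Proposition 1, which gives $t_n$ explicitly. That inequality yields process consistency whenever $A(b)\to0$. This is the completeness condition of Bartlett and Traskin (2007), which we use in place of the $L_2$ completeness in Jiang (2004).

2. The time can be chosen without knowing $\beta$ or $P$. Whenever the bound of Proposition 1 is nontrivial, its time is at most $Cn$. By Hoeffding's inequality, selecting among these times on an independent sample of size $n$ costs only $O(\sqrt{\log n/n})$.

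3. The minimax exponent is $\beta/(4+4\beta)$ for *every* $\beta$. The lower bound is in Section 2.2. For the upper bound, Lemmas 2 and 3 with $\Gamma\to\infty$ show that minimizing $R_n$ over $\mathcal F_b$ has expected excess error at most $C\{A(b)+b\sqrt{V/n}\}^{1/2}$. As $\beta\to\infty$, the constrained method thus approaches the exponent $1/4$, twice that of optimally stopped AdaBoost.

4. Sharpness refers to bounds in terms of $V/n$, and the examples have $V$ proportional to $n$. Those for $\beta\ge1$ contain a small noise-free region. We do not determine the exponent for a fixed $V$, or under a fixed bound on $|F_B|$.

Below, $c$ and $C$ are positive constants that may change from line to line. The standard inequalities that we invoke by name can be found in Boucheron, Lugosi and Massart (2013).

### 2.1. Two preparatory lemmas

Write
$$R_t=R_n(F_n^t),\qquad \ell_t=\sum_{i\le t}|\alpha_i|,\qquad \Delta_t=\max_{h\in H}\big|P_n[Zhe^{-ZF_n^t}]\big|.$$
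Since $R_n(F_n^t+xh_{t+1})=R_{t+1}\cosh(\alpha_{t+1}-x)$, we have
$$R_t=R_{t+1}\cosh\alpha_{t+1},\qquad R_t-R_{t+1}=\Delta_t\tanh\frac{|\alpha_{t+1}|}2\ge\frac{\Delta_t^2}{2R_t}.\tag{1}$$
Join consecutive fits by segments of lengths $|\alpha_t|$, and call the result the *polygonal path*.

**PREPARATORY LEMMA 1.** (a) *Let $0<\theta\le1$, $B>0$, $s\le t$, $R_t\ge e^{-\Lambda}$ and $R_t>\bar R$. If $\Delta_i(B+\ell_i-\ell_s)\ge2\theta(R_i-\bar R)$ for $s\le i<t$, then*
$$\ell_t-\ell_s\le(B+\Lambda)\Big(\frac{R_s-\bar R}{R_t-\bar R}\Big)^{1/\theta}.$$

(b) *A piece of length $x$ of one segment divides $R_n$ by at least $\cosh x$. If $\log R_n$ falls by $\Lambda$ along an arc meeting at most $t$ segments, the arc has length at most $C(\sqrt{t\Lambda}+\Lambda)$.*

**PROOF.** (a) Put $\lambda_i=B+\Lambda+\sum_{s<j\le i}2\tanh(|\alpha_j|/2)$. Differentiation shows that $x-2\tanh(x/2)\le\log\cosh x$ for $x\ge0$. Hence $\lambda_i\ge B+\ell_i-\ell_s$ for $i\le t$. With $x=\lambda_{i+1}/\lambda_i-1$, (1) gives $R_{i+1}-\bar R\le(1-\theta x)(R_i-\bar R)$. Since $(1-\theta x)(1+x)^\theta\le1$, the product $(R_i-\bar R)\lambda_i^\theta$ is nonincreasing.

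(b) For $a\ge0$ we have $\cosh(a+x)\ge\cosh a\cosh x$. Also $x\le C(\sqrt{\log\cosh x}+\log\cosh x)$. Sum over the pieces and apply Cauchy–Schwarz. □

Let $M$ be a power of two dividing $m$, and split $\{1,\dots,m\}$ into blocks of size $M$. Let $\mathcal H(m,M)$ consist of the functions that equal, on each block, plus or minus a row of a fixed Hadamard matrix. Classes of this kind are used by Alon, Gonen, Hazan and Moran (2023).

**PREPARATORY LEMMA 2.** *The class $\mathcal H(m,M)$ has $(2M)^{m/M}$ members. Its convex hull contains every $\varphi$ with $|\varphi|\le M^{-1/2}$.*

**PROOF.** On one block, the coefficients of $\varphi$ in the row basis have sum of squares at most $1/M$, hence absolute sum at most 1. The convex hull of a product of sets is the product of their convex hulls. □

### 2.2. Proof of the theorem

For (i) we may assume $V\le n$. If $\beta<1$, apply Proposition 1 with $b=(n/V)^{1/(2+2\beta)}$. If $\beta\ge1$, condition (II) also holds with every exponent below 1.

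Part (ii) for $\beta\ge1$ is proved in Sections 4 and 5. For $\beta<1$ it follows from Assouad's argument, which applies to every $\beta$ and every learning method. Let $\varepsilon^{4+4/\beta}=c\tau/\log(1/\tau)$. Let $M$ be the largest power of two not exceeding $\varepsilon^{-2-4/\beta}$, and put $m=M\lfloor\tau n/\log_2(2M)\rfloor$. For small $c$ and large $n$, we have $m\ge4n\varepsilon^2$.

Take $H=\mathcal H(m,M)$, $X$ uniform and $F_B\in\{\pm\varepsilon\}^m$. Then (I) holds because $\log_2|H|\le\tau n$. Condition (II) holds because $A\le\varepsilon^2$ and $A(b)=0$ for $b\ge\varepsilon^{-2/\beta}$. Changing one sign of $F_B$ gives a Kullback–Leibler divergence of at most $2n\varepsilon^2/m\le1/2$ between the sample laws. For uniformly random signs, any method therefore misclassifies each point with probability at least $1/4$. Its expected excess error is at least $\frac14\tanh\varepsilon$ for some $F_B$.

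To treat $\inf_tEL(F_n^t)$, where the time may depend on $F_B$, we need a little more. Let $T$ be a time that is optimal for $F_B$ up to $o(\varepsilon)$. We use an arrangement in which the optimal time does not depend on the signs. Replace $H$ by the class of functions that agree on each block with a member of a multiplicative group $\mathcal G\subset\{\pm1\}^M$, namely the signed rows of the Sylvester matrix; this is again $\mathcal H(m,M)$. Keep $X$ uniform, and decrease $c$ and $\varepsilon$ if necessary. A direct bound, valid for all times and all tie-breaking rules, is given for this class in Lemma 7. It shows that $\inf_tEL(F_n^t)-L^*\ge\tau^r$ for a suitable distribution. □

## 3. A more general setup: an oracle inequality

**PROPOSITION 1.** *For $0<\beta<1$ there are constants $C_0$ and $C$, depending only on $\beta$, with the following property. Assume only* (I). *For $b\ge1$ put*
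$$\varepsilon^2=b^{-\beta}+\sup_{1\le B\le b}(B/b)^\beta A(B)+b\sqrt{V/n},\qquad t_n=\lceil C_0b^2(1+R^*/\varepsilon^2)\rceil.$$
*Then $EL(F_n^{t_n})-L^*\le C\varepsilon$.*

Convexity alone gives the hypothesis of Preparatory Lemma 1(a) with $\theta=1/2$. We need $\theta$ close to 1. The following lemmas, proved in Section 6, supply this.

Let $F^\circ$ be $F_B$ clipped to $[-\Gamma,\Gamma]$, and put $w=e^{-ZF^\circ}$. The numbers $pe^{-F^\circ}$, $qe^{F^\circ}$ and $\sqrt{pq}$ coincide where no clipping occurs. Elsewhere all three are at most $e^{-\Gamma}$. In both cases $E(w^2\mid X)\le2$.

**LEMMA 1.** *For $0<\theta<1$ there are a constant $C_\theta$ and a Lipschitz function $\chi:\mathbb R\to[-1,2]$ such that $\chi(x)+\chi(-x)\ge0$ and, for all real $x,y$,*
$$e^x(x-y)\ge2\theta(e^x-1)+\chi(x)-y-C_\theta(e^y-1-y).$$

**LEMMA 2.** *Every $F$ satisfies $P\min(e^{-ZF},2+2w)\ge R^*+\frac12\{L(F)-L^*\}^2-2e^{-\Gamma}$.*

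**LEMMA 3.** *Let $D(B)$ be the supremum of $|(P_n-P)f|$ over $F\in\mathcal F_B$ and the three functions*
$$f=w\chi(-Z(F-F^\circ)),\qquad f=\min(e^{-ZF},2+2w),\qquad f=\min\{1,(1-ZF)_+\}.$$
*Then $E\sup_{B\ge1}D(B)/B\le C\sqrt{V/n}$, where $C$ depends only on $\theta$.*

**PROOF OF PROPOSITION 1.** Fix $\beta<\beta'<\theta<1$, and then $Q$ with $2+4(2Q^{\beta'})^{1/\theta}\le Q$. Take $\Gamma=2\log b$. Let $B_j=bQ^{j-J}$ for $0\le j\le J$, where $J$ is the largest integer with $B_0\ge1+\log b$.

*Step 1: a lower bound on the edge.* Choose $G_j\in\mathcal F_{B_j}$ with $R(G_j)-R^*\le A(B_j)+\varepsilon^2$. Put
$$y_j=-Z(G_j-F^\circ),\qquad N_j=P_n\big[w\{y_j+C_\theta(e^{y_j}-1-y_j)\}\big].$$
Since $|y_j|\le3b$, we have $|Pwy_j|\le3/b$ and $E|P_nwy_j|\le C\varepsilon^2$. The nonnegative function $w(e^{y_j}-1-y_j)$ has mean $R(G_j)-R(F^\circ)-Pwy_j$. Thus $E(N_j)_+\le C\varepsilon^2(b/B_j)^\beta$. Define $K\ge1$ by
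$$K\varepsilon^2=\varepsilon^2+|R_n(F^\circ)-R^*|+b\sup_{B\ge1}\frac{D(B)}B+\sum_j(B_j/b)^{\beta'}(N_j)_+.$$
Then $EK\le C$, so it suffices to show that $L(F_n^{t_n})-L^*\le CK\varepsilon$.

Apply Lemma 1 with $x=-Z(F_n^t-F^\circ)$ and $y=y_j$. The inequality $\chi(x)+\chi(-x)\ge0$ implies $Pw\chi(x)\ge-2e^{-\Gamma}$. Whenever $\ell_t\le b$, it follows that
$$\Delta_t(B_j+\ell_t)\ge P_n[we^x(x-y_j)]\ge2\theta(R_t-R^*)-6K\varepsilon^2(b/B_j)^{\beta'}.\tag{2}$$

*Step 2: descent through successive levels.* Put $E_j=C_1K\varepsilon^2(b/B_j)^{\beta'}$. Choose $C_1\ge6Q^{\beta'}/\theta$ so large that $E_0\ge1$. This is possible because $\varepsilon^2\ge b^{-\beta}$ and $B_0<Q(1+\log b)$. Let $T_j$ be the first time at which $R_t\le R^*+E_j$, so that $T_0=0$. We claim that $\ell_t\le B_j$ for all $t<T_j$.

Assume the claim for $j$, and suppose that $T_j<T_{j+1}$. Before $T_{j+1}$ we have $R_t\ge1/b$. By (1), the step ending at $T_j$ has length at most $\log(2b)$, so $\ell_{T_j}\le2B_j$.

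Let $T_j\le t<T_{j+1}$, and suppose inductively that $\ell_i\le B_{j+1}$ for $i<t$. By (2), Preparatory Lemma 1(a) applies with $s=T_j$, $B=3B_j$, $\Lambda=\log b$ and $\bar R=R^*+E_{j+1}/2$. It gives
$$\ell_t\le2B_j+4B_j(2Q^{\beta'})^{1/\theta}\le B_{j+1},$$
which proves the claim.

At these times (2) also gives $\Delta_t\ge cE_j/B_j$. By (1), each step lowers the risk by at least $cE_j^2/\{B_j^2(R^*+E_j)\}$. Therefore $T_{j+1}-T_j\le CB_j^2(1+R^*/\varepsilon^2)$. Summing gives $T_J\le t_n$ for a suitable $C_0$.

Let $\hat F$ be the first point of the polygonal path with $R_n(\hat F)\le R^*+C_1K\varepsilon^2$. It is reached by time $t_n$. By the claim and Preparatory Lemma 1(b), the path up to $\hat F$ has length at most $2b$.

*Step 3: the remaining rounds.* Let $C_2\ge C_1$ be a large constant. Suppose first that $R^*\ge6C_2K^2\varepsilon^2$. If $\ell_{t_n}>C_2Kb$, consider the point of the path at length $C_2Kb$. By Lemma 2 and the definition of $K$, its sample risk is at least $R^*-3C_2K^2\varepsilon^2$. From $\hat F$ to this point, $\log R_n$ thus falls by at most $8C_2K^2\varepsilon^2/R^*\le2$.

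Since $t_n\le Cb^2R^*/\varepsilon^2$, Preparatory Lemma 1(b) now gives $C_2Kb\le C\sqrt{C_2}Kb$, with $C$ independent of $C_2$. This is false for large $C_2$. Hence $\ell_{t_n}\le C_2Kb$, and Lemma 2 gives $\{L(F_n^{t_n})-L^*\}^2\le CK^2\varepsilon^2$.

Suppose next that $R^*<6C_2K^2\varepsilon^2$, so that $t_n\le CK^2b^2$. We use a margin bound in the manner of Koltchinskii and Panchenko (2002). Put $\Lambda=\log\{R_n(\hat F)/R_{t_n}\}$ and $\tilde F=F_n^{t_n}/(1+\Lambda)$. Preparatory Lemma 1(b) shows that $\tilde F\in\mathcal F_{CKb}$. Moreover,
$$P_n\{Z\tilde F<1\}\le e^{1+\Lambda}R_{t_n}=eR_n(\hat F)\le CK^2\varepsilon^2.$$
The third function of Lemma 3 gives $L(F_n^{t_n})\le\min(1,CK^2\varepsilon^2)\le CK\varepsilon$. The same function handles a base classifier that fits the sample exactly, with $\tilde F=\pm h$. □

## 4. A slow population process

The auxiliary symbols of Section 3 are now released. Fix $\beta\ge1$, $1<\lambda<\gamma<3/2$ and an integer $k\ge1$. Constants may depend on these, and $O(\cdot)$ and $o(\cdot)$ refer to a parameter $\kappa\downarrow0$. A quantity is *negligible* if it is $O(\kappa^j)$ for every $j$. Put
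$$\delta=\kappa^{4\beta},\quad S=k\log(1/\kappa),\quad w=\delta e^{-\gamma S/2},\quad y=\kappa^6\delta^2e^{-(1+\gamma)S},\quad\varepsilon=\delta^3w.$$

The predictor space is the disjoint union of a probability space $(\Omega_0,\mu)$ and a finite measure space $(\Omega_1,\nu)$. We write $\mathbb E$ for integration against $\mu$. The law $P$ is proportional to $\frac12e^{zF_B}d\mu$ on $\Omega_0$ and to $1\{z=1\}d\nu$ on $\Omega_1$.

The *residual* of $F$ is $r=F_B-F$ on $\Omega_0$ and $r=-F$ on $\Omega_1$. The population edge of $h$ is then
$$\frac{\mathbb Eh\sinh r+\int he^r\,d\nu}{\mathbb E\cosh r+\int e^r\,d\nu},\tag{3}$$
and $R(F)$ is proportional to the denominator.

**PROPOSITION 2.** *For small $\kappa$ there are such a law, with $\nu(\Omega_1)\le\delta^2$, a finite class $H_0$, a time $T$, a $\pm1$-valued function $\sigma$ and a set $I\subset\Omega_0$ with the following properties. Here $F^t$ are the population fits and $r_t$ their residuals.*

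(a) *On $\Omega_0$, $F_B$ agrees with an element of $\operatorname{span}H_0$, and $|F_B|,|F^t|\le C\delta$ for $t\le T$. On $I$ we have $\varepsilon/2\le\sigma F_B\le2\varepsilon$, and $\mu(I\cap\{\sigma=\pm1\})=1/4$. Condition* (II) *holds with $K_0=1$.*

(b) *For $t<T$ the weak learner has a unique maximizer at $F^t$, with coefficient $\theta_t\ge\kappa^4y$. Also $\mathbb E\sinh r_t=o(\theta_t)$ and $\int\sigma e^{r_t}d\nu=0$.*

(c) *$\mu(I\cap\{\sigma F^t<0\})\ge\delta^3$ for $1\le t\le T$.*

(d) *$R(F^T)-R^*\le C\kappa^8w^2$.*

(e) *There are sets $J'\subset I'\subset I$ with $\mu(J')\le\kappa^8$ such that $\omega=\sigma(1_{J'}-\kappa^81_{I'})$ satisfies*
$$\mathbb E\omega=0,\qquad\max_{h\in H_0}|\mathbb Eh\omega|\le C\kappa^8y/w,\qquad\mathbb Er_T\omega\ge c\kappa^8w.$$

We first prescribe a continuous path $u(s)$ of residuals. We then construct hypotheses that make AdaBoost follow it.

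### 4.1. The path

Let $U$ be uniform on $[0,1)$. Let $\xi_0,\xi_1,\dots$ take the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $J$ be an event of probability $\kappa^8$. These are independent under $\mu$. For a large constant $L_0$, set
$$Y(s)=2\xi_{\lfloor s/L_0+U\rfloor}\,|\sin\pi(s/L_0+U)|,\qquad I=\{\xi_0=0\}.$$
The paths of $Y$ are bounded and Lipschitz. Its covariance $K$ is the autocorrelation of $\sqrt2\sin(\pi x)1_{[0,1]}(x)$, rescaled by $L_0$. Thus $K\ge0$, $K(0)=1$, $K$ vanishes outside $[-L_0,L_0]$, $|K'|\le\pi/L_0$, and $K'$ is Lipschitz.

Put $\tilde K(x)=e^{-\gamma x/2}K(x)$ and
$$\psi(x)=\tilde K(x)-1+\begin{cases}\lambda x,&x\ge0,\\ \lambda(1-e^x),&x<0.\end{cases}$$
For $x\ge0$ we have $\psi(x)\ge(\lambda-\gamma/2-\pi/L_0)x$. For $x<0$ we have $\psi(x)\ge\lambda(1-e^x)-\min(1,\pi|x|/L_0)$. Because $\lambda>1$, we can fix $L_0$ so that
$$\psi(x)\ge cx\quad(x\ge0),\qquad\psi(x)\ge c\min(|x|,1)\quad(x<0).\tag{4}$$
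This is the step that forces $\gamma>1$, and hence the exponent $1/8$.

Let $p_\kappa$ be the probability density proportional to $\exp\{\gamma x-\kappa^{-5}\psi(x)\}$. Since $\psi$ is Lipschitz and $\psi(0)=0$, the normalizing integral is at least $c\kappa^5$. By (4),
$$\int|e^x-1|\,p_\kappa(x)\,dx=o(1),\qquad\int_{|x|>1}p_\kappa(x)\,dx\ \text{ is negligible}.\tag{5}$$

Put $S_1=S+4\log(1/\kappa)$. For $0\le s\le S_1+1$, write $\bar s=\min(s,S)$, $\rho(s)=e^{\bar s-s}$ and
$$w(s)=\delta e^{-\gamma\bar s/2}\rho(s),\qquad y(s)=\kappa^6\delta^2e^{-(1+\gamma)\bar s}\rho(s).$$
Thus $w=w(S)$, $y=y(S)$ and $\rho\ge c\kappa^4$. On $\Omega_0$ define
$$u(s)=w(\bar s)Y(\bar s)\{1_J+\rho(s)1_{J^c}\}.$$
Give $\Omega_1$ a real coordinate $\zeta$. Define $\nu$ and $u$ there by $u(0)=0$ and
$$e^{u(s)}\nu(d\zeta)=\kappa^5w(s)w(\bar s)\,p_\kappa(\bar s-\zeta)\,d\zeta.\tag{6}$$
On $\Omega_1$ we then have $u'(s)=-\kappa^{-5}\psi'(s-\zeta)$ for $s<S$, and $u'(s)=-1$ for $s>S$. Finally, put
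$$a(s)=\mathbb Eu(s)^2,\qquad\langle h\rangle_s=\mathbb Eh\sinh u(s)+\int he^{u(s)}d\nu.$$
Note that $w(s)^2\le-a'(s)\le2w(s)^2$.

The purpose of $\Omega_1$ is to cancel the correlations that would make other parts of the path attractive to the weak learner. The next lemma expresses this.

**LEMMA 4.** *Uniformly in $s$ and almost every $s'$,*
$$y(s')\,|\langle u'(s')\rangle_s|\le\{\lambda/\gamma+o(1)\}\,y(s)\,|a'(s')|.$$

### 4.2. The hypotheses

Let $\xi$ denote the variables that determine the path $u$. Further random variables are adjoined to both spaces through probability kernels. The first is an independent fair sign $\sigma$.

On $\Omega_1$ put $r_0=0$. On $\Omega_0$ put $F_B=r_0=u(0)+e_0$, where $e_0=\varepsilon\sigma$ on $I$ and $e_0=\varepsilon'\sigma$ off $I$. Choose $\varepsilon'$ so that $\mathbb Ee_0^2=y(0)^2/(2\kappa)$. Define
$$f_1=\kappa^7r_01_{\Omega_0},\qquad f_2=\kappa^7e^{-\min(\zeta_+,S)}1_{\Omega_1}.$$
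Fix an even integer $Q\ge e^{1/\kappa}$. Change $r_0$ and $f_2$ negligibly so that $f_1$ and $f_2$ take values in $(2/Q)\mathbb Z$. For $j=1,2$, draw $Q$ signs uniformly among those with average $f_j$, independently of everything else given $f_j$. Put these $2Q$ signs in $H_0$. Each has conditional mean $f_j$, and $f_1,f_2\in\mathcal F_1$.

The other members $g_0,\dots,g_{T-1}$ of $H_0$ depend on positions $0=s_0\le s_1\le\cdots$, chosen below. Write $\theta_t=y(s_t)$, $d_t=u(s_t)-u(s_{t+1})$ and $e_t=r_t-u(s_t)$. Given the past, let $g_t$ be a random sign whose mean is
$$(\kappa e_t+d_t)/\theta_t,\quad\text{clipped to }[-1,1].$$
Set $r_{t+1}=r_t-\theta_tg_t$. The residual thus performs a random walk that is pulled toward the path.

We require $s_{t+1}-s_t\le3\theta_t^2/w(s_t)^2$. The definitions then give
$$\frac{\theta_{t+1}}{\theta_t}=1+O(\kappa^4),\qquad|d_t|\le C\kappa^4\theta_t\ \text{ on }\Omega_0,\qquad|d_t|\le C\kappa\theta_t\ \text{ on }\Omega_1.\tag{7}$$

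**LEMMA 5.** *Consider any such sequence whose length is at most a fixed power of $1/\kappa$. Then $|e_t|\le2\theta_t/\kappa$ surely. Given $(\xi,\sigma)$, outside an event of uniformly negligible probability, $|e_t|\le\theta_t/(2\kappa)$ for all $t$, and no clipping occurs. Up to negligible errors,*
$$E(e_t\mid\xi,\sigma)=(1-\kappa)^te_0,\qquad E(g_t\mid\xi,\sigma)=\{\kappa(1-\kappa)^te_0+d_t\}/\theta_t,$$
$$\mathbb Eg_ie_t=\Big\{\frac12+O(\kappa^3)\Big\}\theta_i\times\begin{cases}(1-\kappa)^{i-t},&i\ge t,\\-(1-\kappa)^{t-1-i},&i<t.\end{cases}$$

**PROOF OF PROPOSITION 2.** On $\Omega_0$ we have $\sinh r_t=\sinh u(s_t)+e_t+O(\delta^2|e_t|)$. The measure (6) has mass at most $\delta^2$. Hence the denominator of (3) at $r_t$ is $1+O(\delta^2)$, and its numerator is
$$\langle h\rangle_{s_t}+\mathbb Ehe_t+O(\kappa^2\theta_t).\tag{8}$$
Averaging over $\sigma$ in Lemma 5 gives $\langle g_i\rangle_{s_t}=\langle d_i\rangle_{s_t}/\theta_i$, up to a negligible error.

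*Choice of positions.* Suppose that $s_t<S_1$ has been chosen. We have
$$2\mathbb Ed_tu(s_t)=a(s_t)-a(s_{t+1})+\mathbb Ed_t^2.$$
On $\Omega_0$, $|d_t|\le C\theta_t^2/w(s_t)$, and $|u(s_t)|\le Cw(s_t)$ wherever $d_t\ne0$. Replacing $u(s_t)$ by $\sinh u(s_t)$ therefore costs $O(\delta^2\theta_t^2)$. On $\Omega_1$, the integral $\int d_te^{u(s_t)}d\nu$ equals the decrease in the mass of (6), up to $O(\delta^2\theta_t^2)$. That decrease is $O(\kappa\theta_t^2)$. Thus
$$\langle d_t\rangle_{s_t}=\tfrac12\{a(s_t)-a(s_{t+1})\}+o(\theta_t^2).$$

By (8), the edge of $g_t$ at $r_t$ is $\{\frac12+o(1)\}\theta_t$ when $s_{t+1}=s_t$. It is at least $\{\frac32-o(1)\}\theta_t$ at the largest permitted $s_{t+1}$. The edge is continuous in $s_{t+1}$, so we can make it *exactly* $\tanh\theta_t$. With this choice,
$$\langle d_t\rangle_{s_t}=\{\tfrac12+O(\kappa^2)\}\theta_t^2,\qquad a(s_t)-a(s_{t+1})=\{1+o(1)\}\theta_t^2.\tag{9}$$
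Let $T$ be the first index with $s_T\ge S_1$. Since $\theta_t\ge\kappa^4y$ for $t<T$, (9) bounds the number of steps by a fixed power of $1/\kappa$. Lemma 5 therefore applies throughout the induction.

*Proof of* (b). We show that every other hypothesis has a smaller absolute edge than $g_t$.

If $|i-t|\le\kappa^{-2}$, then (7) and (9) give $\theta_i=\theta_t\{1+O(\kappa^2)\}$ and $\langle d_i\rangle_{s_t}/\theta_i=\theta_t\{\frac12+O(\kappa^2)\}$. By Lemma 5 and (8), the absolute edge of $g_i$ is at most $\theta_t\{1-\kappa/2+O(\kappa^2)\}$ for $i>t$. It is at most $\theta_t\{\frac12+o(1)\}$ for $i<t$.

If $|i-t|>\kappa^{-2}$, then $\mathbb Eg_ie_t$ is negligible. Integrating Lemma 4 over $[s_i,s_{i+1}]$ and using (9) gives $|\langle d_i\rangle_{s_t}|/\theta_i\le\{\lambda/\gamma+o(1)\}\theta_t$.

It remains to consider $f_1$ and $f_2$. Up to a negligible error, $\langle f_1\rangle_s=\kappa^7\mathbb Eu(0)\sinh u(s)$. This vanishes for $s>L_0$ and is $O(\kappa y(s))$ otherwise. Also $\mathbb Ef_1e_t=o(\theta_t)$. By (5) and (6), $\langle f_2\rangle_s\le C\kappa^6y(s)$.

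So population AdaBoost selects $g_0,\dots,g_{T-1}$ with coefficients $\theta_0,\dots,\theta_{T-1}$, and its residuals are the $r_t$. The last two assertions of (b) follow from (8), the symmetry of $Y$, and the independence of $\sigma$ and $r_t$ on $\Omega_1$.

*Proof of* (a) *and* (d). In (a), only (II) remains to be checked. For $b\le2\kappa^{-7}$, the function $F=0$ gives $A(b)\le C\delta^2\le b^{-\beta}$. For larger $b$, take $F=\kappa^{-7}f_1+bf_2/2$. By (5),
$$A(b)\le\int e^{-bf_2/2}d\nu\le Cb^{-\beta}\int f_2^{-\beta}d\nu\le Cb^{-\beta}\kappa^{-7\beta}\delta^2\le b^{-\beta}.$$
Part (d) holds because $a(s_T)$, $\mathbb Ee_T^2$ and the mass of (6) at $s_T$ are all $O(\kappa^8w^2)$.

*Proof of* (c). Put $\bar w=w(\bar s_t)\ge w$. On $I$ we have $|F^t|\le C\bar w$, and Lemma 5 gives $\mathbb E(\sigma F^t\mid I)\le2\varepsilon$. We claim that $\mathbb E(|F^t|\mid I)\ge c\delta\kappa^6\bar w$.

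If $s_t<L_0$, the last step has size at least $c\kappa^6\delta^2$. Outside a negligible event it takes each sign with conditional probability at least $1/8$, which gives the claim. If $s_t\ge L_0$, then $u(s_t)$ is independent of $I$, and $E(F^t\mid\xi)=-u(s_t)$ on $I$ up to a negligible error. Jensen's inequality gives the stronger bound $c\kappa^4\bar w$.

The negative part of $\sigma F^t$ thus has conditional mean at least $c\delta\kappa^6\bar w$. Hence $\mu(I\cap\{\sigma F^t<0\})\ge c\delta\kappa^6\ge\delta^3$.

*Proof of* (e). Take $I'=I\cap\{\sigma Y(S)\ge1\}$, which has measure $1/12$, and $J'=I'\cap J$. Then $\omega=(1_J-\kappa^8)\sigma1_{I'}$ is orthogonal to everything constructed without reference to $J$. This covers the constants and all of $H_0$ except the $g_i$ with $s_{i+1}>S$.

For those $i$, the factor $(1-\kappa)^i$ is negligible, because each step in $s$ is $O(\kappa^4)$. Only the part of $d_i$ accrued after $S$ then contributes to $\mathbb Eg_i\omega$. That part vanishes on $J$ and is at most $C\theta_iy/w$ in size elsewhere. This gives the bound on $\mathbb Eh\omega$. Finally, up to a negligible error,
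$$\mathbb Er_T\omega=\kappa^8(1-\kappa^8)\{1-\rho(s_T)\}\,w\,\mathbb E[\sigma Y(S)1_{I'}]\ge c\kappa^8w.\qquad\square$$

## 5. The sample process at all times

We now add hypotheses that can only fit noise. They are too weak to be selected before time $T$. Afterward they cause overfitting before the error detected by $\omega$ can be removed.

**PROPOSITION 3.** *For small $\kappa$ and all $n\ge n(\kappa)$, there are $H$ and $P$ satisfying* (I) *with $V=y^2n$ and* (II) *with $K_0=1$, such that, with probability at least $1/2$,*
$$\inf_{t\ge0}L(F_n^t)-L^*\ge\delta^7w.$$

This gives part (ii) of the theorem for $\beta\ge1$. Indeed, define $\kappa$ by $\tau=y^2$. Then
$$\frac{\log(\delta^7w)}{\log\tau}=\frac{32\beta+k\gamma/2}{12+16\beta+2k(1+\gamma)},$$
which tends to $1/8$ as $k\to\infty$ and then $\gamma\downarrow1$.

Put $\eta=\kappa^7w^2$, $n_0=\kappa^2/\eta$ and $\Lambda=\log(1/\kappa)$. Let $M$ be the smallest power of two exceeding $\kappa^{-3}w^2/y^2$, and let $m=M\lfloor\eta n/M\rfloor$. Adjoin to $\Omega_0$ an independent coordinate $W$. It equals 0 with probability $1-\kappa^2$ and is otherwise uniform on $\{1,\dots,m\}$. Each *cell* $\{W=j\}$, $j\ge1$, has expected count close to $n_0$.

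Let $H_1$ consist of the functions that equal a member of $\mathcal H(m,M)$ on $\{W\ge1\}$, a constant $\iota\in\{\pm1\}$ on $\{W=0\}$, and $\iota\sigma$ on $\Omega_1$. Take $H=H_0\cup H_1$. For large $n$,
$$n^{-1}\log_2|H|\le C\Lambda\eta/M\le C\Lambda\kappa^{10}y^2.\tag{10}$$
So (I) holds, and (II) is inherited from $H_0$.

Call the sets of the finite partition of $\Omega_0$ generated by $H_0$ *atoms*. They do not depend on $n$. On $\Omega_0$, every $F\in\operatorname{span}H$ can be written as
$$F=F_B+v+\varphi(W),\qquad\varphi(0)=0,$$
with $v$ constant on atoms.

Put $Z_i^*=Z_ie^{-Z_iF_B(X_i)}$, and let $D_j$ be the sum of the $Z_i^*$ in cell $j$. Call the cell *regular* if its count lies in $[n_0/2,2n_0]$ and $|D_j|\le\Lambda\sqrt{n_0}$. Write $\Psi(x)=\min(x^2,|x|)$.

**LEMMA 6.** *For large $n$, with probability at least $3/4$, every $F\in\operatorname{span}H$ with $R_n(F)\le1$ satisfies $R_n(F)\ge c$ and*
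$$R_n(F)-R_n(F_B)\ge c\,\mathbb E\Psi(v)-\frac1n\sum_{j\ \mathrm{regular}}\{D_j\varphi(j)-cn_0\Psi(\varphi(j))\}-\kappa^8w^2.\tag{11}$$

**PROOF OF PROPOSITION 3.** Fix a small $\kappa$. We work on the event of Lemma 6, intersected with finitely many events whose probabilities tend to 1 as $n\to\infty$. It suffices to show that every fit disagrees with $\sigma$ on a subset of $I$ of measure at least $c\delta^3$. Its excess error is then at least $c\delta^3\varepsilon\ge\delta^7w$. For $t=0$ this is clear.

*Times up to $T$.* Suppose that the first $t<T$ selections agree with the population ones, with coefficients converging in probability. The sample edges in $H_0$ then converge to their population values.

By Proposition 2(b), the population edges in $H_1$ are $o(\theta_t)$. To bound their sampling errors, we may replace the sample coefficients by the population ones, at a uniform cost $o_P(1)$. On $\Omega_0$, Hoeffding's inequality and (10) bound all these errors by $C\sqrt\Lambda\kappa^5y=o(\theta_t)$. On $\Omega_1$ only the two functions $\pm\sigma$ occur, and the law of large numbers applies.

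Thus $g_t$ is selected next, and its coefficient converges to $\theta_t$. By induction, Proposition 2(c) settles all $t\le T$.

*Two facts about later times.* For $t\ge T$, monotonicity and Proposition 2(d) give $R_t-R_n(F_B)\le C\kappa^8w^2=o(\eta)$. Each summand in (11) is at most $C\Lambda^2$, since $\Lambda\sqrt{n_0}=o(n_0)$. The component $v$ of $F_n^t$ therefore satisfies
$$\mathbb E\Psi(v)\le C\Lambda^2\eta.\tag{12}$$

Next let $D_j'$ be the sum of $Z_ie^{-Z_iF^T(X_i)}$ over cell $j$. Its second moment is at least $cn_0$, and its fourth moment is at most $C$ times the square of the second. Hence $E|D_j'|\ge c\sqrt{n_0}$. By the bounded differences inequality, $n^{-1}\sum_j|D_j'|\ge c\eta\sqrt{n_0}$ with probability tending to 1.

Let $\varphi^*$ equal $c_0n_0^{-1/2}\operatorname{sgn}D_j'$ on cell $j$, and zero on $\{W=0\}$ and $\Omega_1$. Adding $\varphi^*$ to $F_n^T$ changes the sample risk by at most $-cc_0\eta+Cc_0^2\eta+o_P(1)$. For a small constant $c_0$, there is thus $c_1>0$ with
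$$R_n(F_n^T+\varphi^*)\le R_T-2c_1\eta.\tag{13}$$
By Preparatory Lemma 2, $\varphi^*\in\mathcal F_B$ for $B=\sqrt{M/n_0}\le C\kappa w^2/y$.

*Times $t\ge T$ with $R_t\ge R_T-c_1\eta$.* By convexity, Preparatory Lemma 1(a) applies with $\theta=1/2$, $s=T$ and $\bar R=R_n(F_n^T+\varphi^*)$. By (13), the ratio in that lemma is at most 2. Hence $\ell_t-\ell_T\le C\kappa w^2/y$.

Up to a constant, $v$ is $F_n^T-F_B$ plus a combination of $H_0$ with coefficient sum at most $\ell_t-\ell_T$. Proposition 2(e) gives $-\mathbb Ev\omega\ge c\kappa^8w$. By (12), $\mathbb E|v|=o(w)$, so $-\mathbb E\sigma v1_{J'}\ge c\kappa^8w$.

Let $J''=J'\cap\{\sigma v<-2\varepsilon\}$. Since $\varepsilon=o(w)$,
$$c\kappa^8w\le\mathbb E|v|1_{J''}\le\{\mu(J'')\,\mathbb E\Psi(v)\}^{1/2}+\mathbb E\Psi(v).$$
With (12), this gives $\mu(J'')\ge c\kappa^9/\Lambda^2\ge\delta^3$. On $J''\cap\{W=0\}$ we have $\sigma F_n^t<0$, as required.

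*Times with $R_t<R_T-c_1\eta$.* Now the sum in (11) is at least $cm$. Put $x_0=\Lambda^{-2}n_0^{-1/2}$. A summand with $|\varphi(j)|\le x_0$ is at most $1/\Lambda$, and every summand is at most $C\Lambda^2$. So at least $cm/\Lambda^2$ cells have $|\varphi(j)|>x_0$.

By (12), $\mu\{|v|>x_0/2\}\le C\Lambda^6\kappa^2\le1/8$. On $I$ we have $|F_B|<x_0/2$. Within each of these cells, the fit therefore has the sign of $\varphi(j)$ on $I$, except on a set of conditional measure at most $1/8$. But $\sigma$ has the opposite sign on a subset of $I$ of conditional measure $1/4$. The disagreement has total measure at least $c\kappa^2/\Lambda^2\ge\delta^3$. □

The last lemma supplies the case $\beta<1$ of part (ii), in which the time is allowed to depend on the distribution.

**LEMMA 7.** *Let $0<\beta<1$ and $r>\beta/(4+4\beta)$. For small $\tau$ and large $n$, there are $H$ and $P$ satisfying* (I) *with $V=\tau n$ and* (II) *with $K_0=1$, such that $\inf_tL(F_n^t)-L^*\ge2\tau^r$ with probability at least $1/2$. The class $H$ consists of a class $H_1$ built from $\mathcal H(m,M)$ as above, together with finitely many further hypotheses.*

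## 6. Proof of secondary lemmas

**PROOF OF LEMMA 1.** Take $C_\theta=2000/(1-\theta)$. With $z=(e^x-1)/C_\theta$, put
$$G(x)=\sup_y\{(e^x-1)y-C_\theta(e^y-1-y)\}=C_\theta\{(1+z)\log(1+z)-z\}.$$
Let $g(x)=xe^x-2\theta(e^x-1)-G(x)$ and $\chi=\min(g,2)$. The asserted inequality in $x$ and $y$ follows from the definition of $G$.

We have $G\le C_\theta\min\{z^2,z\log(1+z)\}$. For $x\ge3$ this gives $G(x)\le e^x(x-\frac52)$, so $g(x)\ge e^x/2>2$. For $x\le3$ it gives $G(x)\le400\min(x^2,1)/C_\theta$. Since $xe^x-2\theta(e^x-1)\ge2-e$, we get $g\ge-1$. Also $g'$ is bounded on $(-\infty,3]$, so $\chi$ is Lipschitz.

If $\chi(x)$ or $\chi(-x)$ equals 2, their sum is positive. Otherwise $|x|<3$. Then $x\sinh x\ge2(\cosh x-1)\ge x^2$ gives
$$\chi(x)+\chi(-x)\ge\{2(1-\theta)-800/C_\theta\}x^2\ge0.\qquad\square$$

**PROOF OF LEMMA 2.** This is a capped version of the comparison inequality of Zhang (2004). Condition on $X$, and assume by symmetry that $p\ge q$. If neither cap is active, the conditional loss is $pe^{-F}+qe^F\ge2\sqrt{pq}$. If a cap is active and $F^\circ=F_B$, the capped term alone is at least $2\sqrt{pq}$. If $F^\circ\ne F_B$, then $2\sqrt{pq}\le2e^{-\Gamma}$.

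When $F\le0$, the conditional loss is at least $\min(2p,\,pe^{-F}+qe^F)\ge1$. Now use $1-2\sqrt{pq}\ge(p-q)^2/2$, integrate, and apply Jensen's inequality. □

**PROOF OF LEMMA 3.** Each function is bounded by $C(1+w)$ and is $C(1+w)$-Lipschitz in $F(X)$. The $L_2$ covering numbers of $H$ at radius $u\le1$ are at most $(C/u)^{CV}$ under every probability measure [van der Vaart and Wellner (1996), Theorem 2.6.4]. For independent fair signs $\epsilon_i$ and any numbers $a_i$, Dudley's entropy bound therefore gives
$$E\sup_{h\in H}\Big|\sum_i\epsilon_ia_ih(x_i)\Big|\le C\Big(V\sum_ia_i^2\Big)^{1/2}.$$
Symmetrization and contraction, with $a_i=C(1+w_i)$, yield $ED(B)\le CB\sqrt{V/n}$. The Efron–Stein inequality gives $\operatorname{Var}D(B)\le C/n$. Finally,
$$\sup_{B\ge1}\frac{D(B)}B\le C\sqrt{V/n}+2\sum_{j\ge0}2^{-j}|D(2^j)-ED(2^j)|.\qquad\square$$

**PROOF OF LEMMA 4.** First let $s,s'\le S$, and put $x=s'-s$. We have $\mathbb Eu(s')u(s)=w(s)^2\tilde K(x)$. For $|x|>L_0$, the two times involve different, independent, symmetric coefficients $\xi_j$. Hence
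$$\mathbb Eu'(s')\sinh u(s)=w(s)^2\big[\tilde K'(x)+O(\delta^2)1\{|x|\le L_0\}\big].$$
By (6), the contribution of $\Omega_1$ is $-w(s)^2\int\psi'(x+z)p_\kappa(z)\,dz$.

Now $|\psi'(x)-\tilde K'(x)|\le\lambda e^x$. Since $\tilde K'$ is Lipschitz with compact support, we also have $|\tilde K'(x+z)-\tilde K'(x)|\le Ce^x|e^z-1|$. By (5),
$$|\langle u'(s')\rangle_s|\le\{\lambda+o(1)\}w(s)^2e^{s'-s}.$$
This is the assertion, because $y(s')/|a'(s')|=\kappa^6e^{-s'}/\gamma$ and $y(s)=\kappa^6w(s)^2e^{-s}$.

Next let $s'\le S<s$. Since $\mu(J)=o(\rho(s))$,
$$\langle u'(s')\rangle_s=\rho(s)\big[\langle u'(s')\rangle_S+o(w^2)1\{S-s'\le L_0\}\big].$$
As $y(s)=\rho(s)y$, the first case applies.

Finally let $s'>S$. Then $y(s')/|a'(s')|=\{1+o(1)\}y/\{2\rho(s')w^2\}$. Cauchy–Schwarz on $\Omega_0$ and (6) on $\Omega_1$ give
$$|\langle u'(s')\rangle_s|\le\{1+o(1)\}\rho(s')\,w\,w(s)+\kappa^5w(s)w(\bar s).$$
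Both $y\,w(s)/w$ and $y\,w(s)w(\bar s)/w^2$ are at most $y(s)$, and $\kappa^5=o(\rho(s'))$. The assertion follows with the constant $\frac12+o(1)$, which is smaller than $\lambda/\gamma$. □

**PROOF OF LEMMA 5.** We have $e_{t+1}=e_t+d_t-\theta_tg_t$. If $|e_t|>3\theta_t/(2\kappa)$, then $g_t=\operatorname{sgn}e_t$, and $|e_t|$ decreases by at least $\theta_t/2$. Otherwise it increases by at most $2\theta_t$. With (7), induction gives the sure bound.

Let $\bar g_i$ be the conditional mean of $g_i$. Until the first clipping, $e_t$ equals
$$(1-\kappa)^te_0+\sum_{i<t}(1-\kappa)^{t-1-i}\theta_i(\bar g_i-g_i).$$
By (7), the first term is $O(\theta_t/\sqrt\kappa)$, and the squared coefficients of the martingale differences sum to $O(\theta_t^2/\kappa)$. By Azuma's inequality, this expression exceeds $\theta_t/(2\kappa)$ in size with probability at most $2e^{-c/\kappa}$. A union bound proves the statement on clipping. From now on we omit negligible errors.

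The conditional mean of $e_{t+1}$ given the past is $(1-\kappa)e_t$, which gives the two conditional means. Averaging over $\sigma$ shows that $\mathbb Ed_ie_t=0$. With $v_t=\mathbb Ee_t^2$, expanding the square gives
$$v_{t+1}=(1-2\kappa)v_t+\theta_t^2-\mathbb Ed_t^2.$$
Thus $x_t=2\kappa v_t/\theta_t^2$ satisfies $x_0=1$ and $x_{t+1}=\{1+O(\kappa^4)\}\{(1-2\kappa)x_t+2\kappa\}$. It follows that $x_t=1+O(\kappa^3)$.

For $i\ge t$ we have $\mathbb Eg_ie_t=\kappa(1-\kappa)^{i-t}v_t/\theta_i$. Replacing $\theta_t^2/\theta_i$ by $\theta_i$ costs a relative error $O(\kappa^3)$ when $i-t\le\kappa^{-2}$, because each step in $s$ is in fact at most $3\kappa^{20}$. For larger $i-t$ both expressions are negligible. For $i<t$,
$$\mathbb Eg_ie_t=(1-\kappa)^{t-1-i}\{(\kappa v_i+\mathbb Ed_i^2)/\theta_i-\theta_i\},$$
which has the asserted form. □

**PROOF OF LEMMA 6.** With probability tending to 1, all events specified by an atom, a label and whether $W=0$ have frequencies within a factor 2 of their probabilities. Using only the observations with $W=0$, we get $R_n(F)\ge c\,\mathbb Ee^{|v|}\ge c$. Thus $R_n(F)\le1$ implies that $v^2$ has bounded population and sample means.

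By Bernstein's inequality, a cell is irregular with probability at most $Ce^{-c\Lambda^2}$. Its count has second moment $O(n_0^2)$. By Cauchy–Schwarz and Markov's inequality, with probability at least $0.9$, the fraction of observations in irregular cells is negligible.

Now sum the contributions to $n\{R_n(F)-R_n(F_B)\}$. An observation in $\Omega_1$ contributes at least 0, and one in an irregular cell at least $-2$. Let $\mathcal I$ index the remaining observations. Since $e^{-x}\ge1-x+\Psi(x)/3$, each of them contributes at least
$$-Z_i^*(v+\varphi)+\Psi(v+\varphi)/6.$$

The average of $Z_i^*v$ over all observations in $\Omega_0$ is $o_P(1)$, uniformly in the functions $v$ considered. This holds because $E(Z^*\mid X)=0$ and the atoms are fixed and finite in number. Removing the irregular cells changes this average negligibly, by Cauchy–Schwarz. The terms $Z_i^*\varphi$ sum to $\sum D_j\varphi(j)$ over the regular cells.

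Let $\Sigma=n^{-1}\sum_{\mathcal I}\Psi(v+\varphi)$. The observations with $W=0$ give $\Sigma\ge c\,\mathbb E\Psi(v)$. The inequality $\Psi(\varphi)\le4\Psi(v+\varphi)+4\Psi(v)$ then gives $n^{-1}\sum_{j\ \mathrm{regular}}n_0\Psi(\varphi(j))\le C\Sigma$. Combining these bounds proves (11). □

**PROOF OF LEMMA 7.** We run the construction of Sections 4 and 5 from a smaller initial step, so that it starts close to the noise level. Fix $\lambda$ and $\gamma$, take $k=1$, and let $N$ be a large integer with $N\beta\ge8$. Make three changes:

- Put $\delta=\kappa^{(N+8)\beta/2}$, so that still $\delta\le\kappa^4$.
- Multiply $y(s)$, and hence $y$, by $\kappa^N$.
- Multiply $f_1$ and $f_2$ by $\kappa^N$.

Also replace $\varepsilon$ by $\kappa^{12}w$, and put $u(s)=\delta\,\xi'\,(1-s/L_0)_+$ plus its former value on a set described below. We check the affected estimates in turn.

Lemma 4 is homogeneous in $y(\cdot)$. The bounds (7) only improve, so Lemma 5 is unchanged. The edges of $f_1$ and $f_2$ scale with $y(\cdot)$. In the proof of (II), $\kappa^{-7}$ becomes $\kappa^{-N-7}$, and $\delta^2\kappa^{-(N+7)\beta}=\kappa^\beta\to0$ as before. Parts (d) and (e) and the analysis of times $t\ge T$ use only $w\le\kappa^4$, $w^2/y\ge\kappa^{-6}$ and $\varepsilon\le\kappa^{12}w$. They give a disagreement of measure at least $c\kappa^{12}$.

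Two points used the relative sizes of $\varepsilon$, $y(0)$ and $\delta$: the choice $e_0=\varepsilon\sigma$ on $I$, and the case $s_t<L_0$ of (c). Both are handled by putting the signal into the path. Replace $I$ by an independent subset of $\{\xi_0=0\}$ of measure $\kappa$; this is the set referred to above. On it, with $\xi'$ a new fair sign, add to the former $u(s)$, in place of the provisional term above,
$$\varepsilon\sigma(1-s/L_0)_+\ +\ \delta\xi'\,\big(\min\{s,\,2L_0-s\}\big)_+ .$$
Regard $\sigma$ and $\xi'$ as part of $\xi$ on $\Omega_0$. Take $e_0=\sigma'y(0)/\sqrt{2\kappa}$ on all of $\Omega_0$, where $\sigma'$ is another new sign, which plays the role of $\sigma$ in Lemma 5. For large $N$ we have $|e_0|=o(\varepsilon)$, so $\sigma F_B\in[\varepsilon/2,2\varepsilon]$ on $I$.

The added terms are $O(\delta)$, together with their derivatives. They live on a set of measure $\kappa$, vanish for $s\ge2L_0$, and are uncorrelated with the path beyond $3L_0$. They therefore change $a'$ by a factor $1+O(\kappa)$ and the bound of Lemma 4 by $o(1)$. The proof of (b) is otherwise unchanged.

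For (c) with $s_t<L_0$, consider the measure-preserving map that flips $\sigma$. Given $\xi$ and $\sigma'$, Lemma 5 writes $F^t$ on $I$ as $\varepsilon\sigma s_t/L_0-\delta\xi's_t$, plus a term not involving $\sigma$ or $\xi'$, plus a martingale sum. Put $v=\min(t,1/\kappa)^{1/2}y(0)$ and $\bar w=\delta s_t+v$. Outside a negligible event, the martingale sum and $\{1-(1-\kappa)^t\}e_0$ are $O(\Lambda v)$, so $|F^t|\le C\Lambda\bar w$. Jensen's inequality over $\xi'$ and the last step give $\mathbb E(|F^t|\mid I)\ge c\sqrt\kappa\,\bar w$. Also $\mathbb E(\sigma F^t\mid I)\le\varepsilon s_t+o(\kappa v)=o(\sqrt\kappa\,\bar w)$. Hence $\sigma F^t<0$ with conditional probability at least $c\sqrt\kappa/\Lambda$. For $s_t\ge L_0$ the earlier argument gives $c\kappa^4$.

It remains to account for $\mu(I)=\kappa$ after time $T$. Both bounds in (e) acquire a factor $\kappa$, and $\mathbb E|v|=o(\kappa w)$ by (12). The set $J''$ then has measure at least $c\kappa^{11}/\Lambda^2$. In the last case of Proposition 3, the exceptional measure $C\Lambda^6\kappa^2$ is $o(\mu(I))$, so the disagreement has measure at least $c\kappa^3/\Lambda^2$.

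With probability at least $1/2$, the excess error is therefore at least $c\kappa^{24}w$ at all times. Up to powers of $\kappa$ that do not depend on $N$, we have $w\asymp\kappa^{N\beta/2}$ and $\tau=y^2\asymp\kappa^{2N(1+\beta)}$. The resulting exponent tends to $\beta/(4+4\beta)$ as $N\to\infty$. □
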